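# Unsteerable Online RLHF: The Price of Cancelling a Human Feedback Attack

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attack on online Reinforcement Learning from Human Feedback (RLHF) succeeds if it selects the learned policy, while a defense succeeds if that policy is near-optimal. Both can happen in the same run. We ask how many comparisons it takes to deny the attacker the selection as well. The distribution of the learned policy must move by at most $\rho$ in total variation when up to $C$ labels per trajectory are flipped. For $n$ unrelated preference probabilities that must be resolved to accuracy $\Delta$, we prove that the optimal expected number of comparisons is**

$$\Theta\left(\frac{n}{\Delta^2}+\frac{nC}{\Delta}\ln\frac{\sqrt n}{\rho}+\frac{n^{5/4}}{\Delta^{3/2}}\sqrt{\frac C\rho}\right).$$

**The lower bound holds for all adaptive learners and uses attackers that never read a label. The upper bound comes from a sequential interface that also applies to every reward class of finite eluder dimension. Defenses with a fixed number of comparisons per trajectory must pay $1/\rho$ instead of $1/\sqrt\rho$.**

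***Index Terms*—online RLHF, label flipping, total variation, sequential estimation, query complexity**

## I. Introduction

RLHF trains a policy from comparisons of its outputs [1]. Whoever can alter the comparisons therefore gains some control over the policy. Yang, Lyu, Liu and Lai [2] studied this threat for the Preference-to-Reward (*P2R*) interface of [3]. Their attack brings the learned policy close to a target in total variation. Their defense, *R-P2R*, learns an $\epsilon$-optimal policy whenever at most $C$ comparisons of each trajectory are flipped.

However, these two guarantees use different criteria, and the second does not exclude the first. Many very different policies can be $\epsilon$-optimal. For example, a chatbot may have several almost equally helpful answers, one of which recommends the attacker's product. An attacker who decides all such near-ties gets what it wants at almost no loss of reward.

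In this paper, we judge the defense by the attacker's criterion. We call a learner *unsteerable* if no attacker within the budget can noticeably change the distribution of its behavior, and we ask what this property costs.

A natural defense is to randomize the reward estimates and take enough comparisons for the randomness to hide $C$ flips. This is far from optimal. It is better to draw the randomness first and stop comparing as soon as further labels cannot change the randomized estimate. The attacker then faces a very long experiment that the learner rarely has to complete.

We make three contributions.

- We show that *R-P2R* can be steered, within its own budget, to any one of exponentially many policies.
- We prove a lower bound for all unsteerable learners. It implies that perfect unsteerability is impossible with a finite expected number of comparisons, even for $C=1$.
- We give an unsteerable interface for general reward classes. In the tabular case, its attack-dependent cost matches the lower bound up to absolute constants.

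Sections II and III give the background and the model. Section IV contains the attacks and Section V the defense. Section VI compares the costs, and Section VII concludes. All proofs are in the Appendix.

## II. Background and Related Work

**Attacks on RLHF and Robust Defense:** We use the model and the local budget of [2]. Under a total budget, regret guarantees are known for linear bandits [4] and dueling bandits [5]. Like the guarantee for *R-P2R*, they concern value only. Closest to our goal is the offline defense of Yang, Xu and Lai [6], which bounds the deviation of a log-linear policy from its clean-data counterpart. There the dataset is given, whereas our question is how many labels to collect.

**Smoothing, Privacy and Replicability:** Differential privacy [7] and randomized smoothing [8] use noise to limit the effect of poisoned data on the output distribution. With a fixed sample size, such methods are subject to the $1/\rho$ lower bound in Theorem IV.2.

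Rounding with a random offset is a basic tool of replicable learning [9]. Hopkins et al. [10] showed that stopping once the estimate is clear of a random threshold reduces the expected cost of a replicable coin test from $1/(\Delta\rho)^2$ to $1/(\Delta^2\rho)$, up to logarithms. We borrow both ideas. Replicability suppresses the sampling noise itself, which we do not need, and is therefore more expensive. Our successive clipping resembles that used in private mean estimation [11].

**Lower Bound Techniques:** We use Russo's derivative formula [12] and a second-moment bound of the kind used for decision trees in [13]. The principle that accuracy forces sensitivity on average is familiar from fingerprinting arguments [14]. The complex product in Lemma A.2 is a device from proofs of central limit theorems [15]. To our knowledge, the resulting tradeoff is new even for a single coin.

## III. Problem Formulation

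### A. Online RLHF with a Baseline

We consider a finite episodic Markov Decision Process (MDP) with horizon $H$. Humans compare *items* $\tau\in\mathcal T$, which are either trajectories or state-action pairs. The unknown reward $r^*$ lies in a known class $\mathcal R$ of functions $\mathcal T\to[0,B]$, with $B=H$ for trajectories and $B=1$ for pairs. The *tabular* class contains all such functions.

As in [2], [3], items are compared with a baseline $\tau_0$. Each comparison of $\tau$ gives an independent Bernoulli label with mean

$$p(\tau)=\sigma\big(r^*(\tau)-r^*(\tau_0)\big).$$

**Assumption III.1** (Link Function). *The known function $\sigma:[-B,B]\to[0,1]$ satisfies $\sigma(0)=1/2$ and $\sigma'\ge\alpha>0$. In particular, $\alpha\le1/2$.*

**Definition III.1** (Eluder Dimension [3]). *$\dim_{\rm E}(\mathcal F,\epsilon)$ is the largest length of a sequence $x_1,x_2,\ldots$ with the following property for some $\epsilon'\ge\epsilon$. For each $i$ there are $f,f'\in\mathcal F$ with $\sum_{j<i}(f-f')(x_j)^2\le\epsilon'^2$ and $|(f-f')(x_i)|\ge\epsilon'$.*

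**Definition III.2** (Robust RL Algorithm [3]). *A reward-based algorithm $\mathscr A$ is $g$-robust if it returns an $\epsilon$-optimal policy with probability $1-\delta$ whenever the rewards it receives are within $g$ of $r^*-r^*(\tau_0)$, however the errors are chosen.*

We take $g\le1$ and write $\overline{\mathcal R}=\{r+c:r\in\mathcal R,\ c\in[-B,0]\}$, $\epsilon_0=g/2$ and $d=\dim_{\rm E}(\overline{\mathcal R},\epsilon_0)\ge1$.

*R-P2R* supplies rewards to $\mathscr A$ from a least-squares confidence set. When this set leaves the reward of a new item uncertain, it averages

$$m=\max\left\{\frac{256\,d\ln(4d/\delta)}{\alpha^2\epsilon_0^2},\ \frac{32\,C\sqrt d}{\alpha\epsilon_0}\right\}\tag{1}$$

labels. It raises the average $\bar o$ to $\bar o+\gamma(1-\bar o)$, where $\gamma=C/(C+m)$, and inverts the link.

### B. Attackers and Unsteerability

**Definition III.3** (Local Budget [2]). *An attacker with integer budget $C\ge1$ flips at most $C$ labels of each item.*

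The attacker may know $r^*$, the learner's code, the whole past interaction and the current true label. It does not see the learner's private random numbers. The learner knows $C$.

Let $\hat\pi$ be the learned policy. Let $P_{\rm att}$ be the law of one trajectory generated by $\hat\pi$, including the randomness of training under attack. Let $P_\varnothing$ be the same law for the same learner without an attacker.

**Definition III.4** (Unsteerability). *A learner is $\rho$-unsteerable if ${\rm TV}(P_{\rm att},P_\varnothing)\le\rho$ for every $r^*\in\mathcal R$ and every attacker with budget $C$. It is strongly $\rho$-unsteerable if the same holds for the laws of $\hat\pi$ itself.*

The first notion uses the trajectory distance of [2] and follows from the second. Under the second, an attack adds at most $\rho$ to the probability that $\hat\pi$ lands in any given neighborhood of any target. We prove the lower bound for the first notion and the upper bound for the second.

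The *query complexity* $N$ of a learner is its expected number of comparisons, maximized over rewards and attackers. Throughout, we write

$$\Lambda=\frac{\sqrt n}{\rho},\qquad Q(n,\Delta)=n\left(\frac1{\Delta^2}+\frac{C\ln\Lambda}{\Delta}+\frac{\sqrt{C\Lambda}}{\Delta^{3/2}}\right).$$

## IV. Attack

The attacks already work in a deterministic *chain* with state-action preferences and the tabular class. Its first step has a single action, and this pair is the baseline. Each later step $h\in[n]$ has one state and two actions $a_h\in\{-1,+1\}$. We denote these pairs by $(h,\pm1)$.

The *greedy* algorithm tries both actions at every step and keeps the one with the larger reported reward. It is $\epsilon/(2n)$-robust.

**Theorem IV.1.** *Run the greedy algorithm on the chain with R-P2R and $\epsilon\le1/2$. Suppose that $C\ge256\sqrt d\ln(4d/\delta)/(\alpha\epsilon_0)$ and that $|p(\tau)-1/2|\le C/(4m)$ for all $\tau$. For each of the $2^n$ deterministic policies $\pi^\dagger$, some attacker with budget $C$ achieves $\hat\pi=\pi^\dagger$ with probability at least $1-\delta$.*

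The attacker here is the one simulated in [2]: it turns $C$ ones into zeros on every non-target pair. The guarantee of *R-P2R* is not violated, because all these targets are $\epsilon$-optimal.

Against an arbitrary learner, our main tool is Algorithm 1. It reads neither the rewards nor the labels.

**Algorithm 1** Blind Overwrite Attack

1. Input: a window length $T$ and integers $0\le k_1,\ldots,k_n\le C$.
2. For each $h$, draw $k_h$ positions independently and uniformly from $[T]$.
3. Report $1$ for the comparisons of $(h,+1)$ at these positions. Leave all other labels unchanged.

**Theorem IV.2.** *Let $\alpha\le\sigma'\le2\alpha$ on $[-1,1]$, $0<\epsilon\le n/32$, $0<\rho\le2^{-9}$ and $\Delta=16\alpha\epsilon/n$. Consider a $\rho$-unsteerable learner on the chain. Suppose that, without attack, its expected suboptimality is at most $\epsilon$ whenever $|p(\tau)-1/2|\le\Delta$ for all $\tau$. Then*

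$$N\ge c\,Q(n,\Delta)$$

*for an absolute constant $c>0$. Moreover, if the learner never compares an item more than $T$ times, then $T\ge C\Lambda/(384\Delta)$.*

The link condition holds for the Bradley–Terry model with $\alpha=0.196$.

The last term of $Q$ arises as follows. An accurate learner must respond to a change in $p(\tau)$. If the response comes mainly from the first $T\approx C\Lambda/\Delta$ labels of each item, Algorithm 1 steers the learner. It must therefore come from later labels. This requires passing label $T$ often enough to cost about $\sqrt T/\Delta$ comparisons per item.

## V. Defense

Our interface, Unsteerable Preference-to-Reward (*U-P2R*), is given in Algorithm 2. Its outer loop follows *P2R*. The parameters $(n,\eta)$ are $(d,g/\sqrt d)$ for a general class and $(|\mathcal T|,g)$ for the tabular class.

**Algorithm 2** *U-P2R* Interface

1. Set $\mathcal B_r\leftarrow\mathcal R$, $\Delta\leftarrow\alpha\eta/2$ and $L\leftarrow\ln(8n/\delta)$.
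2. When $\mathscr A$ asks for the reward of $\tau$:
   - If $\tau$ was asked before, repeat the earlier answer.
   - Otherwise, if $\mathcal B_r$ is empty, return $0$.
   - Otherwise, if $\{r(\tau)-r(\tau_0):r\in\mathcal B_r\}$ has diameter at most $2g$, return the midpoint of its range.
   - Otherwise, *measure* $\tau$ by Algorithm 3 to obtain $Y$. Put $\hat r=\arg\min_{x\in[-B,B]}|\sigma(x)-Y|$. Remove from $\mathcal B_r$ every $r$ with $|r(\tau)-r(\tau_0)-\hat r|>\eta$, and return $\hat r$.

A measurement uses the sample sizes

$$t_j=2^jt_0,\qquad t_0=\left\lceil 2L/\Delta^2+2C/\Delta\right\rceil .$$

Let $J\ge0$ be the first index with $t_J\ge\pi C\Lambda/\Delta$. For $0\le j\le J$, put

$$u_j=\sqrt{\frac{J-j+1}{t_j}},\qquad e_j=u_j+\frac C{t_j},\qquad W_j=2\sum_{l=j}^{J-1}e_l .$$

**Algorithm 3** Round-and-Stop (in *U-P2R*)

1. Privately draw $V\in[0,1]$ with density $\frac\pi2\sin(\pi v)$. Define $R(z)=\Delta\lfloor z/\Delta+V\rfloor$.
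2. For $j=0,\ldots,J$:
   - Continue comparing $\tau$ with $\tau_0$ until there are $t_j$ labels. Let $\bar o_j$ be their average.
   - Set $z_0=\bar o_0$, or, for $j\ge1$, $z_j={\rm median}(z_{j-1}-2e_{j-1},\ \bar o_j,\ z_{j-1}+2e_{j-1})$.
   - If $R(z_j-W_j)=R(z_j+W_j)$, return this value as $Y$.

The routine always returns, because $W_J=0$. The random raise $\Delta V$ replaces the deterministic raise of *R-P2R*. Its sine density makes the effects of $n$ attacked measurements add in squares. The clipping guarantees that early stopping never changes the output, which avoids logarithmic losses.

**Theorem V.1.** *Let Assumption III.1 hold, let $0<\rho\le1/2$, and run a $g$-robust algorithm $\mathscr A$ with U-P2R. For every $r^*\in\mathcal R$ and every attacker with budget $C$:*

1. *The learned policy is $\epsilon$-optimal with probability at least $1-2\delta$, with no additional episodes.*
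2. *The joint law of all episodes, all returned rewards and $\hat\pi$ is within total variation $\rho$ of its law without attack. In particular, the learner is strongly $\rho$-unsteerable.*
3. *The expected number of comparisons is $O(nL/\Delta^2+Q(n,\Delta))$. For a general class, this is*

$$O\left(\frac{d^2\ln(8d/\delta)}{\alpha^2g^2}+\frac{Cd^{3/2}\ln(d/\rho)}{\alpha g}+\frac{d^2}{(\alpha g)^{3/2}}\sqrt{\frac C\rho}\right).\tag{2}$$

**Corollary V.1.1.** *Let $\sigma$ and $\rho$ be as in Theorem IV.2.*

1. *For $\epsilon\le n/32$, the least query complexity of a $\rho$-unsteerable learner on the chain with expected suboptimality at most $\epsilon$ is $\Theta(Q(n,\alpha\epsilon/n))$. The same holds for strong unsteerability.*
2. *Let $g\le1/128$. Suppose an interface on the chain returns all rewards to accuracy $g$ with probability at least $31/32$, and makes the greedy algorithm $\rho$-unsteerable. Then its query complexity is $\Omega(Q(n,\alpha g))$.*

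Thus tabular *U-P2R* is optimal, apart from the confidence factor $L$ in the attack-free term.

## VI. Comparison of Query Complexities

Table I lists the expected cost per measured item.

| Defense | Comparisons per item | Unsteerable |
|---|---|---|
| *R-P2R* [2] | $\Delta^{-2}+C\Delta^{-1}$ | No |
| Best defense with a fixed sample size $m$ | $\Delta^{-2}+C\Delta^{-1}\Lambda$ | Yes |
| *U-P2R* | $\Delta^{-2}+C\Delta^{-1}\ln\Lambda+\sqrt{C\Lambda}\,\Delta^{-3/2}$ | Yes |

TABLE I: Costs up to constants and confidence factors.

The second row is attained by running Algorithm 3 to the end, and is necessary by Theorem IV.2. For large $C$ it exceeds the first row by a factor $\Lambda$.

With sequential stopping, the overhead is $O(1)$ for $C\le1/(\Lambda\Delta)$ and $O(\ln\Lambda)$ for $C\ge\Lambda/\Delta$. It peaks at $\Theta(\sqrt\Lambda)$ when $C\approx1/\Delta$. Cancelling an attack is therefore relatively most expensive when the attack is about as large as the sampling noise.

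Equivalently, as $N$ grows with the other parameters fixed, the smallest achievable influence of the attacker is

$$\rho=\Theta\left(\frac{Cn^{5/2}}{\Delta^3N^2}\right).$$

With a fixed sample size, it decays only as $1/N$.

## VII. Conclusion

We have shown that a defense can preserve value and still leave the choice of policy to the attacker. We have given an interface that removes this control, and determined the optimal cost for tabular rewards. For structured classes, (2) is only an upper bound, and we have not shown that its powers of $d$ are optimal. Our lower bound concerns comparisons with a baseline, which is the setting in which [2] defines the local budget.

## Appendix

### A. Proof of Theorem IV.1

The tabular class has $d\ge n$. Hence (1) and the assumption on $C$ give $6C\le\alpha m$ and $C^2\ge8m\ln(4n/\delta)$. By Hoeffding's inequality, with probability at least $1-4ne^{-C^2/(8m)}\ge1-\delta$, all $2n$ true averages are at distance less than $C/(2m)$ from $1/2$. We work on this event.

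Each non-target pair has at least $C$ ones, and the attacker flips the first $C$ of them. Its average falls below $1/2-C/(2m)$, while every target average stays above that value.

After the raise, all averages are within $5C/(2m)\le\alpha/2$ of $1/2$. In this range the reported reward is strictly increasing in the average and lies in $[-1/2,1/2]$. Some tabular reward with $r(\tau_0)=1/2$ fits all reports exactly, so the confidence set stays nonempty. It leaves each new pair unconstrained, so every pair is indeed measured. The greedy algorithm therefore picks the target action at every step. □

### B. Proof of Theorem IV.2

We may assume $N<\infty$. Note that $\Delta\le\alpha/2\le1/4$ and $\Lambda\ge512$. Put $q_\pm=1/2\pm\Delta$. Give reward $1/2$ to the baseline and to every $(h,-1)$. Any values $q_h=p(h,+1)\in[q_-,q_+]$ can then be realized. All integrals below are over $[q_-,q_+]$.

Let $[x]$ be the point of $[q_-,q_+]$ nearest to a real number $x$. Let $\nu$ be the law of $[x]$ for $x$ uniform on $[1/2-2\Delta,1/2+2\Delta]$. It has mass $1/4$ at each endpoint and density $1/(4\Delta)$ in between.

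The reported labels of $(h,+1)$ form *stream* $h$, of which the learner reads $N_h$ labels. All other labels are fair coins, which we treat as side randomness. Let $a\in\{-1,+1\}^n$ be the actions of a trajectory drawn from $\hat\pi$.

**Lemma A.1.** *Let $\mu_h(q)$ be the mean of $a_h$ without attack, when $q_h=q$ and the other biases are independent with law $\nu$. Then $\sum_h(\mu_h(q_+)-\mu_h(q_-))\ge n$.*

*Proof.* Draw all biases from $\nu$. The probability that $q_h$ is an endpoint and $a_h$ is the worse action equals $(2-\mu_h(q_+)+\mu_h(q_-))/8$. Each such error loses at least $\Delta/(2\alpha)$. Hence

$$\sum_h\big(2-\mu_h(q_+)+\mu_h(q_-)\big)\le16\alpha\epsilon/\Delta=n.\qquad\square$$

A *type* $\xi$ specifies a true bias $q(\xi)$ and a law for the reported stream. Given their types, the streams are independent.

**Lemma A.2.** *Let $\xi_1,\ldots,\xi_n$ be i.i.d. types with $q(\xi_h)\sim\nu$. Suppose that, for every type vector, the law of $a$ is within total variation $\rho'\le1/16$ of its unattacked law at the same biases. Let $|v(\xi)|\le1$ and $\mathbb E[v(\xi)\mid q(\xi)]=0$.*

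*Then there are functions $F_h$ of $a$ and $(\xi_l)_{l\ne h}$, with $|F_h|\le2$, such that $G_h(\xi)=\mathbb E[F_h\mid\xi_h=\xi]$ satisfies*

$$\sum_h\mathbb E[v(\xi)G_h(\xi)]\le4\rho'\sqrt n,\tag{3}$$

$$\sum_h\big(G_h(\xi^+)-G_h(\xi^-)\big)\ge n/2\quad\text{whenever }q(\xi^\pm)=q_\pm.\tag{4}$$

*Proof.* For $t\in[0,1]$, put

$$w_h(t)=1+\mathrm i\,t\,v(\xi_h)a_h/\sqrt n,\qquad\Phi(t)=\mathbb E\prod_hw_h(t).$$

A product of distinct factors has modulus at most $(1+1/n)^{n/2}\le2$.

Suppose first that $a$ is drawn from its unattacked law. Given the biases and $a$, the variables $v(\xi_h)$ are then independent and centered, so every such product has conditional mean $1$. Returning to the attacked law gives $|\Phi(1)-1|\le4\rho'$.

Since $\Phi(0)=1$, the mean value theorem gives a $t$ with ${\rm Im}\,\Phi'(t)\le4\rho'$. For this $t$, define

$$F_h=a_h\,{\rm Re}\prod_{l\ne h}w_l(t).$$

Then ${\rm Im}\,\Phi'(t)=n^{-1/2}\sum_h\mathbb E[v(\xi_h)F_h]$, which proves (3).

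Under the unattacked law, the mean of $F_h$ given $\xi_h=\xi$ is $\mu_h(q(\xi))$. Thus $|G_h(\xi)-\mu_h(q(\xi))|\le4\rho'$. By Lemma A.1, the left side of (4) is at least $n-8\rho'n\ge n/2$. □

Let $\mathbb P_{q,k}$ be the law of a ${\rm Ber}(q)$ stream in which $k$ positions, drawn as in Algorithm 1, are overwritten by $1$.

**Lemma A.3.** *Let $M$ be a stopping time of the stream, finite almost surely under the laws below. Let $F$ be a function of the first $M$ labels with $|F|\le2$. Both may also depend on independent side randomness. Put $\Gamma_k(q)=\mathbb E_{q,k}F$. Then*

$$\Gamma_k(q_+)-\Gamma_k(q_-)\le T\int\frac{\Gamma_{k+1}(q)-\Gamma_k(q)}{1-q}\,dq+5\int\sqrt{\mathbb P_{q,k}(M>T)\,\mathbb E_{q,k}(M-T)_+}\,dq .$$

*For $T=k=0$, the first term on the right is absent.*

*Proof.* First let $M$ be bounded, so that $\Gamma_k$ is a polynomial. We differentiate with respect to the bias of each label $X_t$ separately.

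For $t\le T$, condition on the overwritten set $S$, and let $\Gamma_S$ be the conditional mean of $F$. The derivative for label $t$ is $(\Gamma_{S\cup\{t\}}-\Gamma_S)/(1-q)$. This also holds for $t\in S$, when it is zero. Summing over $t\le T$ and averaging over $S$ gives $T(\Gamma_{k+1}-\Gamma_k)/(1-q)$.

For $t>T$, the derivative is $\mathbb E[F(X_t-q)]/(q(1-q))$, and the event $\{M<t\}$ contributes zero. These derivatives therefore sum to $\mathbb E[FZ]/(q(1-q))$, where $Z=\sum_{T<t\le M}(X_t-q)$.

We have $Z=0$ on $\{M\le T\}$. Orthogonality of martingale differences gives $\mathbb EZ^2=q(1-q)\mathbb E(M-T)_+$. By Cauchy–Schwarz and $q(1-q)\ge3/16$,

$$\frac{|\mathbb E[FZ]|}{q(1-q)}\le5\sqrt{\mathbb P(M>T)\,\mathbb E(M-T)_+}.$$

Integrating in $q$ proves the bounded case. In general, apply it to $\min(M,K)$ and $F\mathbb 1\{M\le K\}$, and let $K\to\infty$ by bounded convergence. □

We apply Lemma A.3 with $M=N_h$. This is a stopping time of stream $h$ once the other types, the other streams and the remaining randomness are fixed. The run uses stream $h$ only through its first $N_h$ labels.

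**Lemma A.4.** *$N\ge n/(200\Delta^2)$.*

*Proof.* Use no attack, and take $T=k=0$ and $F=a_h$. The density of $\nu$ gives $\sum_h\int\mathbb E[N_h\mid q_h=q]\,dq\le4\Delta N$. Lemmas A.1 and A.3 and Cauchy–Schwarz now give

$$n\le5\sum_h\int\sqrt{\mathbb E[N_h\mid q_h=q]}\,dq\le5\sqrt{2\Delta n\cdot4\Delta N}.\qquad\square$$

**Lemma A.5.** *$N=\Omega(n\sqrt{C\Lambda}/\Delta^{3/2})$. If always $N_h\le T$ for all $h$, then $T\ge C\Lambda/(384\Delta)$.*

*Proof.* Fix $T\ge1$. Use types $(q,k)$ with stream law $\mathbb P_{q,k}$, where $q\sim\nu$ and $k$ is independent of $q$. With probability $1/3$ each, take $k=0$, take $k=C$, or draw $k$ uniformly from $\{0,\ldots,C-1\}$. All these attacks respect the budget. Apply Lemma A.2 with $\rho'=\rho$ and

$$v(q,k)=\frac{\mathbb 1\{q_-<q<q_+\}}{4(1-q)}\left(\mathbb 1\{k=C\}-\frac C{C+1}\mathbb 1\{k=0\}\right).$$

This function is centered given $q$, since $\mathbb P(k=0)=(C+1)/(3C)$. Inequality (3) becomes

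$$\sum_h\int\frac{G_h(q,C)-G_h(q,0)}{1-q}\,dq\le192\,\Delta\rho\sqrt n=\frac{192\,\Delta n}{\Lambda}.\tag{5}$$

Apply Lemma A.3 to $F_h$, sum over $h$, and average over $k=0,\ldots,C-1$. The left side is at least $n/2$ by (4). The first term on the right telescopes to $T/C$ times the left side of (5).

For the second term, $T\,\mathbb P(M>T)+\mathbb E(M-T)_+\le\mathbb EM$ implies

$$\sqrt{\mathbb P(M>T)\,\mathbb E(M-T)_+}\le\frac{\mathbb EM}{2\sqrt T}.$$

Each $k<C$ has probability at least $1/(3C)$, so

$$\frac1C\sum_{k<C}\sum_h\int\mathbb E[N_h\mid\xi_h=(q,k)]\,dq\le12\Delta N.$$

Altogether,

$$\frac n2\le\frac{192\,\Delta nT}{C\Lambda}+\frac{30\,\Delta N}{\sqrt T}.\tag{6}$$

Taking $T=\lfloor C\Lambda/(768\Delta)\rfloor\ge2$ gives $N\ge n\sqrt T/(120\Delta)$, which is the first claim. If always $N_h\le T$, the second term in Lemma A.3 vanishes. Then (6) holds without its last term, which gives the second claim. □

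**Lemma A.6.** *If $C\ge18\ln\Lambda$, then $N=\Omega(nC\ln\Lambda/\Delta)$.*

*Proof.* Let $K\ge1$ be the largest integer with $256K2^K\le\Lambda$. Maximality gives $\Lambda<2^{11K}$. Put $T_0=\lfloor C/(2\Delta)\rfloor\ge2$ and $T_j=2^jT_0$.

*Types.* Use types $(x,b)$, with $x$ uniform on $[1/2-2\Delta,1/2+2\Delta]$ and true bias $q=[x]$. Independently, $b=0$ with probability $1/2$, and otherwise $b$ is uniform on $\{1,\ldots,K\}$.

For $b=0$ there is no attack. For $b=j$, put $q'=[x+2^{-j}\Delta]$ and overwrite each of the first $T_j$ labels by $1$ independently with probability $(q'-q)/(1-q)$. These labels become i.i.d. ${\rm Ber}(q')$.

The number of flips in a stream is binomial with mean at most $C/2$. By the Chernoff bound and $n\le\Lambda^2$, for every type vector, the probability that some stream exceeds the budget is at most

$$ne^{-C/6}\le1/\Lambda\le\rho.\tag{7}$$

The actual attacker stops when its budget runs out. We first analyze the untruncated streams, defining $a$ as the all-ones vector if the learner does not halt. By (7), Lemma A.2 applies with $\rho'=2\rho$.

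*One scale.* Fix $j\in\{1,\ldots,K\}$ and take $v=\mathbb 1\{b=j\}-\mathbb 1\{b=0\}/K$. By (3),

$$\sum_h\mathbb E_x[G_h(x,j)-G_h(x,0)]\le\frac{16Kn}{\Lambda}\le\frac{2^{-j}n}{16}.\tag{8}$$

The function $G_h(x,0)$ depends only on $[x]$, so it is defined for all real $x$. Shifting the interval of integration and using (4) gives

$$\sum_h\mathbb E_x[G_h(x+2^{-j}\Delta,0)-G_h(x,0)]=\frac{2^{-j}}4\sum_h\big(G_h(q_+,0)-G_h(q_-,0)\big)\ge\frac{2^{-j}n}{8}.\tag{9}$$

Streams of types $(x,j)$ and $(x+2^{-j}\Delta,0)$ can be coupled to share their first $T_j$ labels. Therefore

$$G_h(x+2^{-j}\Delta,0)-G_h(x,j)\le4\,\mathbb P\big(N_h>T_j\mid\xi_h=(x+2^{-j}\Delta,0)\big).$$

The law of $[x+2^{-j}\Delta]$ is at most $2\nu$ as a measure. Subtracting (8) from (9) thus yields

$$\sum_h\mathbb P(N_h>T_j\mid b_h=0)\ge2^{-j}n/128.$$

By (7) and $1/\Lambda\le2^{-K}/256$, this sum is at least $2^{-j}n/256$ under the actual attacker.

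*All scales.* The distribution of the types does not depend on $j$. Hence

$$N\ge\frac12\sum_{j=1}^K(T_j-T_{j-1})\frac{2^{-j}n}{256}=\frac{nKT_0}{1024}.\qquad\square$$

*Proof of Theorem IV.2.* If $C<18\ln\Lambda$, then $C\ln\Lambda=O(\sqrt{C\Lambda})$, so the middle term of $Q$ is at most a constant times the last. Lemmas A.4–A.6 now give both claims. □

### C. Proof of Theorem V.1

We first study one measurement, conditionally on the past and on the attacker's randomness. We allow any $L\ge2$ and $\Delta\le1$, and write $T=t_J$ and $p=p(\tau)$.

Let $X$ be the $T$ true labels, including those never requested. Let $\tilde X$ be the labels the attacker would report if the routine did not stop early, with no flips once the budget is spent. Then $\tilde X$ is a function of $X$, is independent of $V$, and differs from $X$ in at most $C$ places. The actual run reads a prefix of $\tilde X$.

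Let $\bar o_j,z_j$ be computed from $X$, and let $\tilde o_j,\tilde z_j$ be computed from $\tilde X$. Clipping gives $|\tilde z_J-\tilde z_j|\le W_j$. Since $R$ is monotone, the stopping rule ensures that, always,

$$Y=R(\tilde z_J).\tag{10}$$

**Lemma A.7.** *$\mathbb P(|Y-p|>2\Delta)\le4e^{-L}$ and $\mathbb E|Y-p|\le3\Delta$.*

*Proof.* Each $\tilde z_j$ lies between $\tilde z_{j-1}$ and $\tilde o_j$. Also $|\tilde o_j-\bar o_j|\le C/t_0\le\Delta/2$ and $|R(z)-z|\le\Delta$. Thus

$$|Y-p|\le\tfrac32\Delta+\max_j|\bar o_j-p|.$$

By Hoeffding's inequality, the maximum exceeds $\Delta/2$ with probability at most $2\sum_je^{-2^jL}\le4e^{-L}$. Its mean is at most $\sum_j1/(2\sqrt{t_j})\le2/\sqrt{t_0}\le\Delta$. □

**Lemma A.8.** *A measurement uses $O(L/\Delta^2+Q(n,\Delta)/n)$ comparisons in expectation.*

*Proof.* Condition on $\tilde X$. The routine passes stage $j$ only if an interval of length $2W_j/\Delta$, shifted by $V$, contains an integer. The density of $V$ is at most $\pi/2$, so this has probability at most $\pi W_j/\Delta$.

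Since $u_{l+1}\le u_l/\sqrt2$, we have $W_j\le7u_j+4C/t_j$. Passing stage $j$ costs $t_j$ further labels. The expected total is therefore at most

$$t_0+\frac\pi\Delta\left(7\sqrt T\sum_{l=1}^J\sqrt{(l+1)2^{-l}}+4CJ\right).$$

The sum is bounded by an absolute constant. If $J=0$, only $t_0$ remains. Otherwise $T<2\pi C\Lambda/\Delta$ and $2^J=T/t_0\le\pi\Lambda$, which gives the claim. □

**Lemma A.9.** *There is a function $D(X)$, not depending on the attacker, with $|\tilde z_J-z_J|\le D(X)$ and $\mathbb ED^2\le4C^2/T^2$.*

*Proof.* Let $j^*$ be the first $j$ with $|\bar o_j-p|>u_j$, or $J+1$ if there is none. Put $k=\max(j^*-1,0)$ and $D=C/t_k$.

For $j<j^*$, both $\bar o_j$ and $\tilde o_j$ are within $e_j$ of $p$. As $e_j$ decreases, neither sequence is clipped up to stage $k$. Hence $|\tilde z_k-z_k|\le C/t_k$. The median is $1$-Lipschitz in the maximum norm, so at later stages

$$|\tilde z_j-z_j|\le\max\{|\tilde z_{j-1}-z_{j-1}|,\ C/t_j\}\le D.$$

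If $j^*=J+1$, then $D=C/T$. For $l\ge1$, the event $j^*=J+1-l$ has probability at most $2e^{-2l}$ by Hoeffding's inequality, and on it $D\le2^lC/T$. Therefore

$$\mathbb ED^2\le\frac{C^2}{T^2}\Big(1+2\sum_{l\ge1}(4/e^2)^l\Big)\le\frac{4C^2}{T^2}.\qquad\square$$

For discrete laws, let ${\rm Aff}(P,P')=\sum_y\sqrt{P(y)P'(y)}$ be the Hellinger affinity. It is concave in each argument and satisfies ${\rm TV}\le\sqrt{2(1-{\rm Aff})}$.

**Lemma A.10.** *The laws of $(X,Y)$ with and without attack have affinity at least $1-\rho^2/(2n)$.*

*Proof.* Let $\kappa_z$ be the law of $R(z)$. For $z=\Delta(k+u)$ with $k\in\mathbb Z$ and $0\le u<1$, it puts mass $\cos^2(\pi u/2)$ on $\Delta k$ and mass $\sin^2(\pi u/2)$ on $\Delta(k+1)$. So $z\mapsto\sqrt{\kappa_z}$ is a continuous, piecewise smooth curve in $\ell_2$ with speed $\pi/(2\Delta)$. It follows that

$$1-{\rm Aff}(\kappa_z,\kappa_{z'})=\tfrac12\big\|\sqrt{\kappa_z}-\sqrt{\kappa_{z'}}\big\|_2^2\le\frac{\pi^2(z-z')^2}{8\Delta^2}.$$

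The law of $X$ is the same in both cases. By (10) and Lemma A.9, the joint affinity is

$$\mathbb E\,{\rm Aff}(\kappa_{\tilde z_J},\kappa_{z_J})\ge1-\frac{\pi^2C^2}{2\Delta^2T^2}\ge1-\frac1{2\Lambda^2}.\qquad\square$$

**Lemma A.11.** *Algorithm 2 makes at most $n$ measurements.*

*Proof.* No item is measured twice, which settles the tabular case.

In the general case, suppose that $\tau_1,\ldots,\tau_{d+1}$ are measured. Just before $\tau_i$ is measured, there are $r,r'\in\mathcal B_r$ such that $f=r-r(\tau_0)$ and $f'=r'-r'(\tau_0)$ differ by more than $2g$ at $\tau_i$. Both functions lie in $\overline{\mathcal R}$, and

$$\sum_{j<i}(f-f')(\tau_j)^2\le d(2\eta)^2=(2g)^2.$$

This contradicts Definition III.1 with $\epsilon'=2g$. □

*Proof of Theorem V.1.* Part 3 follows from Lemmas A.8 and A.11.

For part 1, Lemma A.7 and a union bound show that all measurements satisfy $|Y-p|\le2\Delta$ with probability at least $1-\delta$. The number $\sigma(\hat r)$ is the projection of $Y$ onto an interval containing $p$. Hence each measured reward has error at most $2\Delta/\alpha=\eta\le g$. On this event $r^*$ is never removed from $\mathcal B_r$, so each returned midpoint also has error at most $g$. Definition III.2 and a union bound give part 1.

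For part 2, fix the randomness of $\mathscr A$, the MDP and the attacker. Let $Z_k=(X_k,Y_k)$ record the $k$-th measurement, with a dummy value if there is none. The records $Z_1,\ldots,Z_{k-1}$ determine whether a $k$-th item is measured, and which one, by the same rule with and without attack.

Conditionally on these records and on the earlier offsets $V$, Lemma A.10 applies. The unattacked conditional law of $Z_k$ does not depend on those offsets. By concavity, the affinity bound therefore survives averaging over them. Summing successively over $Z_n,\ldots,Z_1$ shows that the two laws of $(Z_1,\ldots,Z_n)$ have affinity at least

$$\big(1-\rho^2/(2n)\big)^n\ge1-\rho^2/2.$$

Their total variation distance is thus at most $\rho$. The episodes, the returned rewards and $\hat\pi$ are the same function of the records in both cases. Averaging over the fixed randomness proves part 2. □

### D. Proof of Corollary V.1.1

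For part 1, the lower bound is Theorem IV.2. For the upper bound, measure all $2n$ non-baseline pairs by Algorithm 3, with $L=2$, $\Delta=\alpha\epsilon/(6n)$ and $2n$ in place of $n$. At each step, choose the action with the larger output.

The loss at a step is at most $1/\alpha$ times the sum of its two measurement errors. By Lemma A.7, the expected total loss is at most $6n\Delta/\alpha=\epsilon$, even under attack. Lemma A.8 bounds the cost, and the proof of part 2 of Theorem V.1 gives strong unsteerability.

For part 2, put $\epsilon=4gn$ and $\Delta=64\alpha g$. The proof of Theorem IV.2 uses only instances whose gap at each step is at most $\Delta/\alpha$. On these instances, the greedy algorithm has expected loss at most $2gn+\frac1{32}n\Delta/\alpha=\epsilon$. That proof therefore gives $N\ge c\,Q(n,64\alpha g)$. □
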